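# Independent Component Analysis and the Limits of Third-Order Tensor Slicing

Claude

*Autonomous unpublished manuscript*

**Abstract**—De Lathauwer, De Moor and Vandewalle showed that a Jacobi rotation for third-order cumulants is a small eigenvector problem. They kept this property at order four by cutting the cumulant into third-order slices. We determine how far this can be taken for real, prewhitened data with $n$ sources. We consider all criteria, invariant under permutations and sign changes, that are sums of continuous functionals of at most $r<n$ outputs. Suppose that such a criterion is a trigonometric polynomial of degree $4m$ along every plane rotation. If it separates, even locally, the sources whose first nonzero higher order cumulant has order $d$, then $d\le(r+1)(m+1)-1$. Slicing reaches $d=2m+r$. Explicit criteria attain our bound for local separation, and discriminating contrasts attain it with $m$ increased by at most one. For the eigenvector case $m=1$ and sufficiently large $n$, local separation requires exactly $r=\lfloor d/2\rfloor$, whereas a discriminating contrast requires $r=d-\Theta(d^{3/4})$. Within this class of contrasts, third-order slicing is thus optimal to leading order, and the possible gain has exact order $d^{3/4}$.

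**Index Terms**—Contrast function, higher order statistics, independent component analysis, Jacobi rotation, lower bound.

## I. INTRODUCTION

After prewhitening, the noise-free model of real *independent component analysis* (ICA) reads

$$Y=\mathbf QX\tag{1}$$

where $X\in\mathbb R^n$, $n\ge2$, has independent standardized components and $\mathbf Q$ is orthogonal. The order-$d$ cumulant of the output $Y$ is

$$\mathcal C=\sum_{a=1}^n\kappa_aQ_a^{\otimes d}\tag{2}$$

in which $Q_a$ is the $a$th column of $\mathbf Q$ and $\kappa_a$ is the order-$d$ cumulant of $x_a$. We write $c_{i_1\dots i_d}$ for the entries of $\mathcal C$, and we assume $d\ge3$.

A Jacobi algorithm maximizes a criterion $\Psi(Y)$ by rotations $\mathbf J_{jl}(\theta)$ of two outputs at a time. Comon's contrast $\sum_jc_{j\dots j}^2$ [1] looks at each output separately, but its rotation problem has a degree that grows with $d$. For $d=3$, De Lathauwer, De Moor and Vandewalle [2] wrote this problem as

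$$\Psi(\mathbf J_{jl}(\theta)Y)=U^T\mathbf BU,\qquad U=(\cos2\theta,\ \sin2\theta)^T\tag{3}$$

so that the best rotation follows from an eigenvector of $\mathbf B$, as in JADE [3]. They then retained (3) for $d=4$ by *simultaneous third-order tensor diagonalization* (STOTD), which maximizes $\sum_{j,l}c_{jjjl}^2$. The price is that each term involves two outputs instead of one.

Stoll and Moreau [4] considered weighted sums of squared fourth-order cumulants, and Moreau [5] extended slicing to arbitrary orders. Usevich, Li and Comon [6] derived the rotation problem for simultaneous diagonalization of tensors of any order. Nonsmooth variants are treated in [7]. Slices of order $2m+1$, taken from a cumulant of order $d=2m+r$, give terms in $r$ outputs and a form of degree $2m$ in $U$. These results concern given families of criteria. We are not aware of a converse, or of a better exchange between $d$, $m$ and $r$.

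In Section II, we show that a bound on the degree of the rotation problem forces a sum of functionals of $r<n$ outputs to be a polynomial in cumulants. In Section III, we find the exact exchange for local separation, and then the order of the best possible improvement on third-order slicing among contrasts that satisfy (3). All results concern real data and population statistics.

## II. CRITERIA WITH A JACOBI STEP OF BOUNDED DEGREE

All random vectors are bounded, zero-mean and white. A *criterion* is a real function $\Psi$ of the distribution of $Y\in\mathbb R^n$ that is continuous and invariant under signed permutations. Continuity means that $\Psi(Y_k)\to\Psi(Y)$ whenever uniformly bounded $Y_k$ converge to $Y$ in distribution. No relation to cumulants is assumed.

*Definition 1 (Degree and Width):* Let $\Psi$ be a criterion.

1. It has *Jacobi degree* at most $m$ if $\theta\mapsto\Psi(\mathbf J_{jl}(\theta)Y)$ is a trigonometric polynomial of degree at most $4m$, for all $Y,j,l$.
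2. It has *width* at most $r$ if $\Psi(Y)=\sum_{|S|\le r}\psi_S(Y_S)$, where each $\psi_S$ is a continuous function of the distribution of the subvector $Y_S$.
3. It is *$r$-determined* if it depends only on the $r$-dimensional marginals of $Y$, in an arbitrary way.

The function in item 1 has period $\pi/2$. Hence, Jacobi degree at most $m$ means that it is a form of degree $2m$ in $U$, and $m=1$ is exactly (3). The *weight* of a product of cumulant entries is the sum of their orders.

*Theorem 1 (Rigidity):* Let $1\le r<n$, let $\Psi$ be a criterion of Jacobi degree at most $m$, and put $K=r(4m+2)$.

- a) If $\Psi$ is $r$-determined, it depends only on the cumulants of order at most $K$.
- b) If $\Psi$ has width at most $r$, it is a polynomial in the cumulant entries of orders $3,\dots,K$. Each monomial has weight at most $K$ and involves at most $r$ distinct indices.

*Proof:* See Appendix A. ■

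The case $r=1$, $m=0$ is analogous to Gleason's theorem on frame functions [8].

A criterion is a *contrast* if $\Psi(\mathbf QX)\le\Psi(X)$ whenever $X$ has independent components. The case $r=m=1$ shows that the third-order result of [2] has no counterpart among the other marginal contrasts.

*Corollary 1:* The only contrasts of width one that satisfy (3) are $a\sum_jc_{jjj}^2+b$, with $a\ge0$.

*Proof:* See Appendix A. ■

## III. ICA BEYOND THIRD-ORDER SLICES

Section III-A introduces new criteria, and Section III-B describes their Jacobi step. Section III-C establishes their optimality. Section III-D is devoted to contrasts that satisfy (3).

*Definition 2 (Separation):* A source has *order $d$* if its cumulants of orders $3,\dots,d-1$ vanish and its cumulant of order $d$ does not. Consider $\mathbf Q\mapsto\Psi(\mathbf QX)$, where $X$ has independent components of order $d$. The criterion separates order $d$

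- *locally* if $\mathbf I$ is a strict local maximizer for every such $X$;
- *globally* if the global maximizers are exactly the signed permutations for every such $X$.

A contrast is *discriminating at order $d$* if its maximizers are the signed permutations for all independent sources with at most one $\kappa_a=0$.

Discrimination implies global separation, which implies local separation.

### A. Basic Idea

Let $\alpha_j$ count how often $j$ occurs in $(i_1,\dots,i_d)$. For a symmetric function $w$ of $\alpha=(\alpha_1,\dots,\alpha_n)$, put

$$\Psi_w(Y)=\sum_{i_1,\dots,i_d}w(\alpha)\,c_{i_1\dots i_d}^2.\tag{4}$$

Slicing corresponds to certain nonnegative weights. We allow negative weights, so that high harmonics in $\theta$ can cancel. For $1\le m<d$, take

$$w_m(\alpha)=\frac{1}{h_m(d)}\prod_{j=1}^nh_m(\alpha_j),\qquad h_m(a)=\prod_{s=1}^m\Big(1-\frac as\Big).\tag{5}$$

This weight has degree $m$ in each $\alpha_j$, which bounds the Jacobi degree by $m$. It vanishes unless every index that occurs does so at least $m+1$ times, which bounds the width by $d/(m+1)$.

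We also use a version that is nonpositive off the diagonal. With $e_k$ the $k$th elementary symmetric polynomial, let

$$w_m^+(\alpha)=w_m(\alpha)\cdot\begin{cases}1-e_2(\alpha),&m\text{ even}\\ 2d+\prod_j(1-2\alpha_j),&m\text{ odd.}\end{cases}\tag{6}$$

### B. Computation

For $d=5$ and $m=1$, (5) gives

$$\Psi(Y)=\sum_jc_{jjjjj}^2-5\sum_{j\ne l}c_{jjjll}^2.\tag{7}$$

Under a plane rotation, both sums contain the harmonic $8\theta$, and the factor $-5$ cancels it. Thus (7) has the same width and the same eigenvector step as STOTD, one cumulant order higher.

For any criterion that satisfies (3), let $\varphi(\theta)$ denote the left-hand side of (3). Then

$$b_{11}=\varphi(0),\qquad b_{22}=\varphi(\pi/4),\qquad b_{12}=\varphi(\pi/8)-\tfrac12(b_{11}+b_{22})$$

and the best $U$ is an eigenvector for the largest eigenvalue of $\mathbf B$. Terms of (4) that contain neither rotated index may be omitted. For fixed $d$, a step at width $r$ therefore reads $O(n^{r-1})$ cumulant entries.

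### C. Optimality

*Theorem 2 (Exact Trade-Off):* Let $1\le r<\min(n,d)$ and $m_0=\lfloor d/(r+1)\rfloor$.

- a) Every criterion of width at most $r$ that separates order $d$ locally has Jacobi degree at least $m_0$.
- b) The weight $w_{m_0}$ gives a criterion of width at most $r$ and Jacobi degree $m_0$ that separates order $d$ locally. If $r\le2$ or $d\le8$, it is a contrast, discriminating at order $d$.
- c) The weight $w_{m_0}^+$ always gives a contrast, discriminating at order $d$, of width at most $r$ and Jacobi degree at most $m_0+1$.

*Proof:* See Appendix A. ■

Part a) is the inequality $d\le(r+1)(m+1)-1$. Table I lists some cases in which the limit is attained by a discriminating contrast. In particular, for $n\ge3$, sums of bivariate statistics with an eigenvector step reach order five and cannot reach order six.

**TABLE I.** Highest separable order, for $n>r$

| Jacobi degree $m$ | Width $r$ | Slicing | Optimum |
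|---|---|---|---|
| 1 | 1 | 3 | 3 |
| 1 | 2 | 4 | 5 |
| 1 | 3 | 5 | 7 |
| 2 | 2 | 6 | 8 |
| $m$ | 2 | $2m+2$ | $3m+2$ |

### D. Contrasts With an Eigenvector Step

By Theorem 2, width $\lfloor d/2\rfloor$ suffices for local separation with $m=1$, and for a discriminating contrast with $m=2$. Requiring both $m=1$ and global separation changes the answer.

*Theorem 3 (Gain Over Slicing):* There are absolute constants $c_1,c_2>0$ such that the following holds for every $d\ge3$.

- a) For every $n$, some contrast of the form (4) satisfies (3), is discriminating at order $d$, and has width at most $d-c_1d^{3/4}$.
- b) There is an $n_0(d)$ such that, for $n\ge n_0(d)$, every criterion that satisfies (3) and separates order $d$ globally has width at least $d-c_2d^{3/4}$.

*Proof:* See Appendix A. ■

For comparison, third-order slices have width $d-2$. The proof turns the saving in width into the multiplicity of a zero of a polynomial at the corner of the Szegő curve $|ze^{1-z}|=1$. The right angle at that corner produces the exponent $3/4$.

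*Remark 1:* Width is a structural measure and does not bound running time from below. For odd $d$, one may contract $d-3$ indices of $\mathcal C$ in pairs, in the manner of [9], and diagonalize the resulting third-order tensor. This contrast satisfies (3) and is $(d-1)/2$-determined. Hence Theorem 3b) needs the additive form in Definition 1. Without that form, Theorem 1a) still gives $d\le r(4m+2)$ for $r<n$.

## IV. CONCLUSION

For sums of continuous statistics of $r<n$ real outputs, a Jacobi step of degree $m$ permits local separation up to order $(r+1)(m+1)-1$ and no further. Discriminating contrasts cost at most one more unit of degree. If the eigenvector step must be kept and $n$ is large, they need width $d-\Theta(d^{3/4})$. We have not studied the finite-sample accuracy of the new criteria or the convergence of their Jacobi sweeps.

## APPENDIX A
## PROOFS

*Lemma 1:* Let $O(n)$ act linearly on a space of parameters $\mu$, and let $\mu$ range over an invariant set. Let $G(\mu,\mathbf Z)\not\equiv0$ be real and continuous, and a form of degree $D$ in the matrix $\mathbf Z$ with rows $Z_1,\dots,Z_n$. Assume that each monomial involves at most $r<n$ rows. Assume also that $G(\mathbf J_{jl}(\theta)\mu,\mathbf J_{jl}(\theta)\mathbf Z)$ always has trigonometric degree at most $4m$.

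- a) We have $D\le r(4m+2)$.
- b) If $m=1$, $\mathbf Z$ has two columns, and $G$ is independent of $\mu$ and invariant under signed row permutations, then $D\le4r+14$.

*Proof:* a) Let $S$ be maximal, under inclusion, among the row sets of the monomials of $G$. Take a monomial with row set $S$ and degree $k\ge1$ in row $j$, and take $l\notin S$. Collect the terms of $G$ that have total degree $k$ in rows $j,l$ and agree with this monomial in the other rows. This selection commutes with $\mathbf J_{jl}$. By maximality, removing the common factor leaves $A(\mu,Z_j)+B(\mu,Z_l)$.

Choose $\mu,Z$ with $A(\mu,Z)\ne0$, and put $(Z_j,Z_l)=(Z\cos\phi,Z\sin\phi)$. For every $\phi$, the function

$$a(\theta)\cos^k(\theta+\phi)+b(\theta)\sin^k(\theta+\phi)$$

has degree at most $4m$ in $\theta$. Here $a(\theta)=A(\mathbf J_{jl}(\theta)\mu,Z)$, and $b$ is defined likewise. Up to nonzero constants, the coefficients of $e^{\mathrm ik\phi}$ and $e^{\mathrm i(k-2)\phi}$ are

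$$e^{\mathrm ik\theta}(a+\mathrm i^{-k}b)\quad\text{and}\quad e^{\mathrm i(k-2)\theta}(a-\mathrm i^{-k}b).$$

Thus $a$ has no frequency above $4m+2-k$. Since $a$ is real and nonzero, it has a nonnegative frequency, so $k\le4m+2$. Summing over $j\in S$ proves a).

b) Let $G_0\ne0$ be a component of $G$ with maximal row set $S$ that is homogeneous in each row. By the above and by sign invariance, its row degrees lie in $\{2,4,6\}$. Suppose that rows $j,l$ both have degree six. Collect the terms of $G$ with total degree 12 in these rows and the same degrees as $G_0$ in the others. Their bidegrees can only be $(6,6)$, $(12,0)$ and $(0,12)$.

Put $(Z_j,Z_l)=(Z\cos\theta,Z\sin\theta)$ and $\tau=(1-\cos4\theta)/8$. By symmetry, the collected terms become

$$u\cos^6\theta\sin^6\theta+v(\cos^{12}\theta+\sin^{12}\theta)=u\tau^3+v(1-6\tau+9\tau^2-2\tau^3)$$

where $u$ is $G_0$ at $Z_j=Z_l=Z$. This must be affine in $\tau$, so $v=u=0$. Hence $G_0$ vanishes when $Z_j$ and $Z_l$ are parallel, and it is divisible by $\det(Z_j,Z_l)$.

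If $t$ rows have degree six, each of them occurs in $t-1$ coprime determinants dividing $G_0$. So $t\le7$, and $D\le4r+2t\le4r+14$. ■

### Theorem 1

*Proof:* Fix a centered closed ball of radius $R$, with $R^2>n+2$. Let $\mathcal F_L$ be the set of white distributions on it whose density is a strictly positive polynomial of degree at most $L$. This set is nonempty for large $L\ge K$: mix the uniform density with one proportional to a high power of $R^2-\|x\|^2$. The moments $\mu$ of orders $3,\dots,L$ parametrize $\mathcal F_L$. They range over an open, convex, $O(n)$-invariant set $\mathcal D$.

The marginal on $S$ has density $(R^2-\|x_S\|^2)^{(n-|S|)/2}$ times a polynomial of degree at most $L$. It is therefore determined by the entries of $\mu$ with indices in $S$.

Convolve $\Psi(\mu)$ with a smooth $O(n)$-invariant kernel of radius $\epsilon$. The result $\Psi_\epsilon$ is defined on the convex set of points at distance more than $\epsilon$ from the complement of $\mathcal D$. It still has Jacobi degree at most $m$. Let $G(\mu,\mathbf Z)$ be its mixed derivative at $\mu$ in the directions $V_1^{\otimes k_1},\dots,V_s^{\otimes k_s}$, where $\mathbf Z=(V_1,\dots,V_s)$. This is a form of degree $\sum k_i$ in $\mathbf Z$, and it inherits the bound on the trigonometric degree.

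In case a), $\Psi_\epsilon$ does not depend on entries with more than $r$ distinct indices. Lemma 1a) thus applies with $s=1$. Since the tensors $V^{\otimes k}$ span the symmetric tensors, $\Psi_\epsilon$ does not depend on moments of order above $K$.

In case b), a mixed partial derivative that involves more than $r$ distinct indices annihilates every smoothed $\psi_S$. Lemma 1a) thus applies for all $s$, and all derivatives of weight above $K$ vanish. So $\Psi_\epsilon$ is a polynomial in the moments with the asserted bounds on weight and indices. Letting $\epsilon\to0$ gives both conclusions on $\mathcal F_L$. The polynomial in b) does not depend on $L$, because the families are nested.

Now let $P$ be any white distribution on the ball, and fix a member $P_0$ of some $\mathcal F_L$. Choose nonnegative polynomial probability densities $u_i$ converging weakly to $P$. Let $v_i$ be the polynomial of degree at most $K$ whose moments up to order $K$ are those of $P-u_i$. Then $v_i\to0$ uniformly. For $0<t<1$ and large $i$, the density $(1-t)(u_i+v_i)+tP_0$ belongs to some $\mathcal F_L$. It has the same moments up to order $K$ as its limit $(1-t)P+tP_0$. Letting $i\to\infty$ and then $t\to0$ extends both conclusions to all such $P$.

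The radius is arbitrary, and the polynomials for two radii agree on an open set. Finally, expressing moments in cumulants increases neither weights nor index sets. ■

### Corollary 1

We first record a fact. For any $L\ge d$ and all small $|t|$, some bounded standardized source has order-$d$ cumulant $t$ and zero cumulants of the other orders in $3,\dots,L$. Indeed, Gauss–Hermite quadrature with $L+1$ nodes matches the Gaussian moments up to order $L$ with positive weights. Its Vandermonde matrix is invertible, so every small perturbation of these moments is attainable.

*Proof:* By Theorem 1 and the invariances, $\Psi$ is a constant plus a linear combination of $\sum c_{jjj}^2$, $\sum c_{jjjj}$ and $\sum c_{jjjjjj}$. Give one source a single nonzero cumulant among the orders $3,\dots,6$, and give the others none. For orders four and six, either sign is possible, so the contrast inequality forces the corresponding coefficient to vanish. For order three, it forces $a\ge0$. The converse is in [1], [2]. ■

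### Theorem 2

We say that a polynomial $W(p_1,\dots,p_n)$ has *pair degree* at most $k$ if $(\partial_j-\partial_l)^{k+1}W=0$ for all $j\ne l$. The *simplex* is the set $p\ge0$, $\sum p_j=1$.

*Lemma 2:* Let $\Psi$ have width at most $r<n$ and Jacobi degree at most $m$, and let it separate order $d$ locally. Assume either that $d\ge(r+1)(m+1)$, or that $m=1$ and $r\le d-4$. Then there is a symmetric form $W$ of degree $d$, nonconstant on the simplex, with pair degree at most $2m$ and at most $r$ variables in each monomial. If the separation is global, $W$ attains its maximum over the simplex at the vertices.

*Proof:* In the polynomial of Theorem 1b), set all cumulants other than $\mathcal C$ to zero. Let $\Phi_s(\mathcal C)$ be the part of degree $s$. The invariances and the bound on the Jacobi degree are polynomial identities valid on an open set, so each $\Phi_s$ inherits them. Moreover, $\Phi_s=0$ if $sd>r(4m+2)$.

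By sign invariance, $\Phi_2(V^{\otimes d})=W(v_1^2,\dots,v_n^2)$ for a symmetric form $W$ with at most $r$ variables per monomial. Along $(v_j,v_l)=\rho(\cos\theta,\sin\theta)$, the sum $p_j+p_l$ is fixed and $p_j-p_l=\rho^2\cos2\theta$. Hence $W$ has pair degree at most $2m$.

Take sources as above, with $L=\max(K,d)$ and $\kappa_a=\pm t_a$ small and nonzero. Average $\Psi(\mathbf QX)$ over the $2^n$ sign patterns. The terms with odd $s$ disappear.

Under the first assumption, $\Phi_s=0$ for $s\ge4$. Under the second, $\Phi_s=0$ for $s\ge6$, and each term in the average of $\Phi_4$ involves at most two sources. These terms vanish too: $\Phi_4(t_1V_1^{\otimes d}+t_2V_2^{\otimes d})$ has degree $4d>4r+14$ in $(V_1,V_2)$, so it is zero by Lemma 1b). In both cases, the average equals

$$\Phi_0+\sum_at_a^2\,W(q_{1a}^2,\dots,q_{na}^2).$$

It has a strict local maximum at $\mathbf I$, so $W$ is nonconstant on the simplex. If the maximum is global, let $t_2,\dots,t_n\to0$ to obtain the last claim. ■

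*Lemma 3:* A nonzero form $W$ of degree $d$ in $n>r$ variables, with pair degree at most $2m$ and at most $r$ variables per monomial, has $d\le(r+1)(m+1)-1$.

*Proof:* Let $N\ge2$ and $H=\{p\in\mathbb R^N:\sum p_j=0\}$. We first show that a nonzero form on $H$ of pair degree at most $2m$ has degree at most $Nm$. This is the known bound for multiple points in a star configuration, cf. [10], and we include the short induction on $N+m$.

The cases $N=2$ and $m=0$ are clear. Otherwise, if the form has a nonzero restriction to some $p_j=0$, its degree is at most $(N-1)m$. If not, it is divisible by $p_1\cdots p_N$, since these factors are pairwise nonproportional on $H$. The quotient has pair degree at most $2m-2$, so its degree is at most $N(m-1)$.

Now put $N=r+1$, and set all but $N$ variables to zero in such a way that $W$ stays nonzero. Write $W=e_1^aV$, with $V$ not divisible by $e_1$. The bound applies to $V|_H$ and gives $d-a\le Nm$. If $a\ge N$, then

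$$\partial_1\cdots\partial_NW\equiv\frac{a!}{(a-N)!}\,e_1^{a-N}V\not\equiv0\pmod{e_1^{a-N+1}}.$$

But the left-hand side is zero, because no monomial contains all $N$ variables. Thus $a\le N-1$ and $d\le Nm+N-1$. ■

*Lemma 4:* If $w$ is a symmetric polynomial of degree at most $m$ in each $\alpha_j$, then $\Psi_w$ has Jacobi degree at most $m$.

*Proof:* Let $\mathbf P_j$ project onto the $j$th row of $\mathbf Q$. Let $\mathbf N_j$ be the sum, over the $d$ tensor positions, of $\mathbf P_j$ acting in that position. Tensor products of rows of $\mathbf Q$ form an orthonormal basis of joint eigenvectors, with eigenvalues $\alpha_j$. Hence

$$\Psi_w(\mathbf QY)=\langle\mathcal C,\,w(\mathbf N_1,\dots,\mathbf N_n)\,\mathcal C\rangle$$

where $\mathcal C$ is the cumulant of $Y$. For $\mathbf Q=\mathbf J_{jl}(\theta)$, only $\mathbf N_j$ and $\mathbf N_l$ vary, and both are affine in $U$. The result has degree at most $2m$ in $U$. ■

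*Proof of Theorem 2:* a) If $m<m_0$, then $d\ge(r+1)(m+1)$, and Lemmas 2 and 3 contradict each other.

b) Put $m=m_0$. The width is at most $\lfloor d/(m+1)\rfloor\le r$, and Lemma 4 bounds the Jacobi degree. Since the diagonal weight is one and $\|\mathcal C\|$ is invariant,

$$\Psi_w(\mathbf QX)=\Psi_w(X)-\sum_{i_1,\dots,i_d}(1-w(\alpha))\,c_{i_1\dots i_d}^2.\tag{8}$$

Let $\mathbf Q=\exp\mathbf S$, with $\mathbf S$ skew-symmetric. By (2), $c_{j\dots jl}=\kappa_js_{lj}+O(\|\mathbf S\|^2)$ for $l\neq j$, and these entries have weight zero. Off-diagonal entries of all other types are $O(\|\mathbf S\|^2)$. The sum in (8) is therefore $d\sum_{j\ne l}\kappa_j^2s_{lj}^2+O(\|\mathbf S\|^3)$, which proves local separation.

Suppose that $w<1$ off the diagonal. Then (8) gives the contrast inequality, with equality only if $\mathcal C$ is diagonal. By Comon's theorem [1], a diagonal $\mathcal C$ in (2) with at most one $\kappa_a=0$ forces $\mathbf Q$ to be a signed permutation. It remains to check that $w<1$ in the stated cases.

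If $d\le3m+2$, a nonzero off-diagonal weight has two parts $a,b\ge m+1$, and

$$\binom{a-1}m\binom{b-1}m\le\binom{d-2}{2m}\le\binom{d-2}m<\binom{d-1}m.$$

Thus $|w_m|<1$. This covers $r\le2$, and also $d\le8$ with $m\ge2$. For $m=1$ and $d\le8$, a positive off-diagonal weight has three parts, and $\prod_{\alpha_j>0}(\alpha_j-1)\le4<d-1$.

c) The bounds on width and degree follow as before, and the diagonal weight is one. Suppose that $w_m(\alpha)\ne0$ and that $\alpha$ has $\ell\ge2$ nonzero parts. All of them are at least two, and $w_m(\alpha)$ has sign $(-1)^{m(\ell-1)}$.

For even $m$, the extra factor in (6) is nonpositive. For odd $m$, it is positive when $\ell$ is even. When $\ell$ is odd, it equals $2d-\prod_{\alpha_j>0}(2\alpha_j-1)\le0$, by repeated use of $(2a-1)(2b-1)\ge2(a+b)$ for $a,b\ge2$. Hence $w_m^+\le0$ off the diagonal, and (8) applies. ■

### Theorem 3

*1) Reduction to One Variable:* For a real polynomial $f(z)$ of degree at most $d$, define

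$$W_f(p)=\sum_kf^{(k)}(0)\,e_k(p)\,e_1(p)^{d-k},\qquad W_j=\sum_kf^{(k)}(0)\binom jkj^{-k}.$$

For $1\le j\le n$, the number $W_j$ is the value of $W_f$ at a point with $j$ coordinates $1/j$ and the others zero.

*Lemma 5:* If $f$ has a zero of order at least $M$ at $z=1$, each monomial of $W_f$ has at most $d-M/2$ variables. Conversely, let $n\ge d>r$. Every symmetric form of degree $d$, with pair degree at most two and at most $r$ variables per monomial, equals $W_f$ for an $f$ with a zero of order at least $2(d-r)-1$ at $z=1$.

*Proof:* Put $\pi_s=\sum_jp_j^s$, and define $\tilde e_k$ by

$$\sum_k\tilde e_kt^k=\exp\sum_{s\ge2}(-1)^{s-1}\pi_st^s/s.$$

Since $\sum e_kt^k=e^{\pi_1t}\sum\tilde e_kt^k$, Taylor's formula gives

$$W_f=\sum_kf^{(k)}(1)\,\tilde e_k\,\pi_1^{d-k}.\tag{9}$$

Here $\tilde e_1=0$. For $k\ne1$, the product $\tilde e_k\pi_1^{d-k}$ has degree exactly $d-\lceil k/2\rceil$ as a polynomial in the power sums. A product of $\ell$ power sums has at most $\ell$ variables per monomial, which proves the first claim.

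For the converse, regard the form as a polynomial in $e_1,\dots,e_n$, that is, as a function of $P(x)=\prod(x+p_j)$. Take distinct $p_j$. The polynomials $u_j=P/(x+p_j)$ are then linearly independent. Varying $p_jp_l$ with $p_j+p_l$ fixed moves $P$ along a line of direction $u_j-u_l$. By symmetry and the bound on the pair degree, the function is affine on this line.

Its Hessian quadratic form thus vanishes on all $u_j-u_l$. By polarization, it vanishes on their span, which consists of all directions that fix $e_1$. This holds on an open set, so the form is affine in $(e_2,\dots,e_n)$. By homogeneity, it is some $W_f$, and by (9) we may take $f'(1)=0$.

For $n\ge d$, distinct products of $\ell$ power sums have distinct monomials in $\ell$ variables. So the largest number of variables in a monomial equals the degree in the power sums. The terms of (9) cannot cancel, because their powers of $\pi_1$ differ. Hence $f^{(k)}(1)=0$ whenever $\lceil k/2\rceil<d-r$. ■

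*2) The Szegő Domain:* Put $\zeta=1-z$ and $y=ze^{1-z}$. The map $z\mapsto y$ is conformal from $\Omega=\{|z|<1,\ |y|<1\}$ onto the unit disk [11]. (This follows from Rouché's theorem, as $|y|\ge1$ on $|z|=1$.) On $\Omega$, we have

$$\frac{f(z)}{1-z}=f(0)+\sum_{j\ge1}W_j\,a_j\,y^j,\qquad a_j=\frac{j^je^{-j}}{j!}\ge\frac1{e\sqrt j}.\tag{10}$$

Indeed, $dy/y=(1-z)\,dz/z$. For $f=z^k$, the coefficient of $y^j$ is therefore the residue of $e^{-j}z^{k-j-1}e^{jz}$ at zero. It equals $e^{-j}j^{j-k}/(j-k)!$ for $j\ge k$ and zero otherwise, as required.

Write $\zeta=a+\mathrm ib$, and consider the triangle and the lens

$$T=\{|b|\le a\le2\},\qquad\Lambda=\{2|\zeta|^2\le a-|b|\}.$$

For $a\ge0$, Taylor's formula gives

$$a^2-b^2-\tfrac43a^3\le e^{-2a}-|z|^2=e^{-2a}(1-|y|^2)\le a^2-b^2.$$

Thus $\Omega$, viewed in the $\zeta$-plane, lies in $T$. On $\Lambda$, we have $a^2-b^2\ge2|\zeta|^3$. Hence $\Lambda\setminus\{0\}$ lies in $\Omega$, and

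$$1-|y|\ge|\zeta|^3/3\quad\text{on }\Lambda.\tag{11}$$

Let $\chi$ be the normalized conformal map from the exterior of $T$ or $\Lambda$ onto the exterior of the unit disk. Put $\gamma=\log|\chi|$ outside the set and $\gamma=0$ on it. Both sets have exterior angle $3\pi/2$ at zero. We can straighten this corner by a power $2/3$, after a Möbius map in the case of $\Lambda$. Schwarz reflection then gives constants $c_0,C_0>0$ with

$$\gamma(\zeta)\le C_0|\zeta|^{2/3}\quad\text{for all }\zeta,\qquad\gamma(\pm\mathrm i\rho)\ge c_0\rho^{2/3}\quad(0<\rho\le1).\tag{12}$$

We use two classical results.

- *Bernstein–Walsh inequality* [12]: A polynomial of degree at most $k$ that is bounded by one on the set is bounded by $e^{k\gamma}$ everywhere.
- *Kövari–Pommerenke inequality* [13]: For a convex set, the Faber polynomial $F_k$, of degree $k$, satisfies $|F_k-\chi^k|\le1$ on the boundary and outside. In particular, $|F_k|\le2$ on the set.

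*3) The Lower Bound:*

*Lemma 6:* There is an absolute constant $C$ with the following property. If $f\ne0$ has degree at most $d$, has a zero of order $M$ at $z=1$, and satisfies $W_j\le W_1$ for all $j\ge1$, then $M\le Cd^{3/4}$.

*Proof:* Otherwise there is a sequence of such polynomials with $M^4/d^3\to\infty$. Normalize them by

$$\max_{0\le z\le1}|f(z)|+|f'(0)|=1.\tag{13}$$

Let $g(z)=f(0)+f'(0)z-f(z)$. By (10), $g(z)/(1-z)=\sum_j(W_1-W_j)a_jy^j$ has nonnegative coefficients. Given $z\in\Omega$, choose $x\in[0,1)$ with $y(x)=|y(z)|$. Then

$$|g(z)/\zeta|\le g(x)/(1-x)\le2/(1-x).$$

Since $1-y(x)\le(1-x)^2$, we get

$$|f(z)|\le1+2|\zeta|(1-|y|)^{-1/2}.$$

The sequence is therefore locally bounded in $\Omega$. By (11), and since $|\zeta|\le1/2$ on $\Lambda$, we also have $|\zeta f|\le3$ on $\Lambda$.

Define $\delta$ by $2C_0d\,(e^2\delta)^{2/3}=M$. Then $M\delta^2$ is a constant multiple of $M^4/d^3$, so it tends to infinity. The Bernstein–Walsh inequality gives $|\zeta f|\le3e^M$ on $|\zeta|=e^2\delta$. The zero at $\zeta=0$ and the Schwarz lemma then give

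$$|\zeta f|\le3e^{-M}|\zeta|/\delta\qquad(|\zeta|\le\delta).\tag{14}$$

The map $v=(\zeta/(\frac12-\zeta))^2$ takes the interior of $\Lambda$ onto the right half-plane. Boundary points with $|v|\le\delta^2$ have $|\zeta|\le\delta$. For real $\zeta\in[\delta,1/4]$, we have $4\zeta^2\le v\le16\zeta^2$. Seen from such a point, this part of the boundary has harmonic measure

$$\frac2\pi\arctan\frac{\delta^2}v\ge\frac{\delta^2}{32\zeta^2}.$$

By subharmonicity of $\log|\zeta f|$,

$$|f|\le\frac3\zeta\exp\Big(-\frac{M\delta^2}{32\zeta^2}\Big)\le3\sqrt{\frac{32}{M\delta^2}}\to0.$$

For $0\le\zeta\le\delta$, (14) gives $|f|\le3e^{-M}\sqrt M/\sqrt{M\delta^2}\to0$. So $f\to0$ uniformly for $z\in[3/4,1]$. By Vitali's theorem, $f\to0$ locally uniformly in $\Omega\supset[0,1)$. This contradicts (13). ■

*Proof of Theorem 3b):* Fix $d$ and $r\le d-4$ with $2(d-r)-1>Cd^{3/4}$. Consider the unit sphere in the space of real polynomials of degree at most $d$ with a zero of order at least $2(d-r)-1$ at one. The conditions $W_j\le W_1$, $j\le n$, define compact subsets that decrease with $n$. Their intersection is empty by Lemma 6, so they are empty for large $n$.

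By Lemmas 2 and 5, a criterion of width at most $r$ that satisfies (3) and separates globally would provide an element of such a subset. There are finitely many $r$ to consider, so one $n_0(d)\ge d$ excludes them all. The remaining widths satisfy $d-r\le\max\{3,(Cd^{3/4}+1)/2\}$. ■

*4) The Construction:* The next lemma provides a fast decreasing polynomial, in the spirit of [14], adapted to the corner.

*Lemma 7:* For $0<\rho\le1$, there is a real polynomial $A(\zeta)$ of degree $O(\rho^{-2/3})$ such that $A(0)=0$ and, on $T$, $|A|\le1$ and $|1-A|\le2\rho^2/|\zeta|^2$.

*Proof:* Let $k=\lceil\lambda\rho^{-2/3}\rceil$, where $\lambda\ge1$ is a large constant. With $F_k$ the Faber polynomial of $T$, put $P=F_k-F_k(0)$. Then $|P|\le4$ on $T$ and $|P(\mathrm i\rho)|\ge e^{c_0\lambda}-3$. The polynomial

$$N(\zeta)=\Big(\frac{P(\zeta)}{P(\mathrm i\rho)}\Big)^3\Big(\frac{\mathrm i\rho}\zeta\Big)^2$$

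has $N(0)=0$ and $N(\mathrm i\rho)=1$.

On $|\zeta|=k^{-3/2}$, the Bernstein–Walsh inequality and (12) give $|P|\le4e^{C_0}$. Hence $|P^3/\zeta^2|\le64e^{3C_0}k^3$ inside this circle and on the rest of $T$. Since $k^3\rho^2\le8\lambda^3$, we obtain on $T$

$$|N|\le\frac{64\min(8e^{3C_0}\lambda^3,\ \rho^2/|\zeta|^2)}{(e^{c_0\lambda}-3)^3}\le\frac1{12}\min\Big(1,\frac{\rho^2}{|\zeta|^2}\Big)$$

for a suitable absolute $\lambda$.

Let $\bar N$ have the conjugate coefficients, and put $E=N+\bar N-N\bar N$. Then $E$ is real, $E(0)=0$, $E(\pm\mathrm i\rho)=1$, and $|E|\le\frac14\min(1,\rho^2/|\zeta|^2)$ on $T$. Therefore

$$A=\frac{\zeta^2+\rho^2E}{\zeta^2+\rho^2}$$

is a polynomial of degree at most $6k$ with $A(0)=0$. On $T$, we have $\operatorname{Re}\zeta^2\ge0$, so

$$|\zeta^2+\rho^2E|^2\le|\zeta|^4+\tfrac9{16}\rho^4\le|\zeta^2+\rho^2|^2.$$

Thus $|A|\le1$. Finally, $|1-A|=\rho^2|1-E|/|\zeta^2+\rho^2|\le2\rho^2/|\zeta|^2$. ■

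*Proof of Theorem 3a):* Let $M\ge1$, $\sigma=1/20$ and $\rho=\sigma/\sqrt{2M}$. With $A$ from Lemma 7, define

$$f=-\zeta\int_0^\zeta A(s)^M\,ds.$$

This polynomial has degree $O(M^{4/3})$ and a zero of order at least $M+2$ at $z=1$. For a small absolute $c>0$, the choice $M=\lfloor cd^{3/4}\rfloor$ makes the degree less than $d$. For the finitely many $d$ with $cd^{3/4}<1$, third-order slices already prove the claim.

The polynomial $f_0=-\zeta^2$ has $W_j=1/j$. The derivative of $(f-f_0)/\zeta$ with respect to $\zeta$ is $1-A^M$, whose modulus on $T$ is at most $\min(2,\sigma^2/|\zeta|^2)$. By (10) and the conformal invariance of the Dirichlet integral,

$$\sum_{j\ge1}ja_j^2\Big(W_j-\frac1j\Big)^2=\frac1\pi\iint_\Omega|1-A^M|^2\le\frac12\int_0^\infty\min\Big(4,\frac{\sigma^4}{s^4}\Big)s\,ds=\sigma^2.$$

Hence $|W_j-1/j|\le e\sigma<1/7$. In particular, $W_1\ge6/7$, and $W_j\le9/14$ for $j\ge2$.

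A symmetric multiaffine function attains its maximum over the simplex at a point whose nonzero coordinates are equal [15]. To see this, take a maximizer of smallest support. If two positive coordinates differ, their product can move in both directions with their sum fixed. The function is affine in this product, hence constant along the segment, and the support can be reduced. Applying this to $W_f+\frac37e_2$, and using $e_2<1/2$, gives

$$W_f(p)\le W_1-\tfrac37e_2(p)\quad\text{on the simplex.}\tag{15}$$

Now take in (4) the weight

$$w(\alpha)=\sum_kf^{(k)}(0)\,\frac{(d-k)!}{d!}\,e_k(\alpha).$$

By Lemma 4, $\Psi_w$ satisfies (3). Applying $\prod_{j\in S}p_j\partial_j$ to $e_1^d$ and summing over $|S|=k$ shows that

$$\sum_{i_1,\dots,i_d}w(\alpha)\,p_{i_1}\cdots p_{i_d}=W_f(p).$$

By Lemma 5, the width is therefore at most $d-(M+2)/2\le d-cd^{3/4}/2$. By (2),

$$\Psi_w(\mathbf QX)=\sum_{a,b}\kappa_a\kappa_b\,W_f(q_{1a}q_{1b},\dots,q_{na}q_{nb}).$$

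Since $\deg f<d$, the form $W_f$ is divisible by $e_1$. The terms with $a\ne b$ thus vanish by orthogonality. By (15), the remaining sum is at most $W_1\sum_a\kappa_a^2=\Psi_w(X)$. Equality forces every column with $\kappa_a\ne0$ to be a signed coordinate vector. If at most one $\kappa_a$ vanishes, $\mathbf Q$ is then a signed permutation. ■

## REFERENCES

[1] P. Comon, "Independent component analysis, a new concept?" *Signal Process.*, vol. 36, pp. 287–314, 1994.

[2] L. De Lathauwer, B. De Moor, and J. Vandewalle, "Independent component analysis and (simultaneous) third-order tensor diagonalization," *IEEE Trans. Signal Process.*, vol. 49, pp. 2262–2271, 2001.

[3] J.-F. Cardoso and A. Souloumiac, "Blind beamforming for non-Gaussian signals," *Proc. Inst. Elect. Eng. F*, vol. 140, pp. 362–370, 1993.

[4] B. Stoll and E. Moreau, "A generalized ICA algorithm," *IEEE Signal Process. Lett.*, vol. 7, pp. 90–92, 2000.

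[5] E. Moreau, "A generalization of joint-diagonalization criteria for source separation," *IEEE Trans. Signal Process.*, vol. 49, pp. 530–541, 2001.

[6] K. Usevich, J. Li, and P. Comon, "Approximate matrix and tensor diagonalization by unitary transformations: Convergence of Jacobi-type algorithms," *SIAM J. Optim.*, vol. 30, pp. 2998–3028, 2020.

[7] J. Li, Z. Cai, W. Ding, and K. Usevich, "Globally convergent Jacobi-type algorithms for robust approximate diagonalization of higher-order cumulant tensors," arXiv:2610.16649, 2026.

[8] A. M. Gleason, "Measures on the closed subspaces of a Hilbert space," *J. Math. Mech.*, vol. 6, pp. 885–893, 1957.

[9] J.-F. Cardoso, "Source separation using higher order moments," in *Proc. ICASSP*, 1989, pp. 2109–2112.

[10] C. Bocci and B. Harbourne, "Comparing powers and symbolic powers of ideals," *J. Algebraic Geom.*, vol. 19, pp. 399–417, 2010.

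[11] G. Szegő, "Über eine Eigenschaft der Exponentialreihe," *Sitzungsber. Berl. Math. Ges.*, vol. 23, pp. 50–64, 1924.

[12] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge, U.K.: Cambridge Univ. Press, 1995.

[13] T. Kövari and Ch. Pommerenke, "On Faber polynomials and Faber expansions," *Math. Z.*, vol. 99, pp. 193–206, 1967.

[14] K. G. Ivanov and V. Totik, "Fast decreasing polynomials," *Constr. Approx.*, vol. 6, pp. 1–20, 1990.

[15] J. Keilson, "A theorem on optimum allocation for a class of symmetric multilinear return functions," *J. Math. Anal. Appl.*, vol. 15, pp. 269–272, 1966.
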